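\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\hE}{\widehat{\mathcal E}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\Lim}{\operatorname{Lim}}

\title[Classification of Thermodynamic Semigroups]{Classification of Thermodynamic Semigroups of Stochastic Matrices Closed under Tensor Products and Catalysis}
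\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
As the temperature tends to zero, the semigroup of Gibbs-preserving stochastic matrices converges to a semigroup of block-triangular matrices, in general smaller than the semigroup that fixes the limiting Gibbs vector. We determine the thermodynamic theories that lie between the two. By a theory we mean a family of nonempty closed convex sets of stochastic matrices, one for each pair of finite classical systems, that is stable under products, tensor products and exact catalysis, allows discarding and energy-conserving permutations, and cannot prepare a population inversion.

We classify all such theories. There is one for each positive temperature, and there is a continuum at absolute zero. Those between the two limits form a chain made of two arcs. On the first arc, energy never increases and the diagonal blocks contract a normalised $\ell_\alpha$ norm. On the second, an exponential mean of the energy never increases. The other zero-temperature theories arise from the second arc by allowing erasure in the ground space. Consequently, of any two matrices that preserve the limiting Gibbs vectors, one simulates the other with a zero-temperature bath and catalysts. Both arcs arise as Kuratowski limits of single R\'enyi second laws imposed with a vanishing tolerance. If catalysts may become correlated with the system, exactly one zero-temperature theory survives. It consists of the matrices that do not increase the mean energy.
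\end{abstract}

\maketitle

\section{Introduction}

Thermomajorisation decides which energy-incoherent states of a finite system can be turned into one another with the help of a heat bath~\cite{Janzing,HO}. It is the preorder induced by the semigroup $\mathcal S^{q(\beta)}$ of stochastic matrices that fix the Gibbs vector
\begin{equation}
q_i(\beta)=\frac{e^{-\beta E_i}}{Z(\beta)},\qquad Z(\beta)=\sum_i e^{-\beta E_i}.
\end{equation}
At positive temperature this choice of semigroup is forced. Complete passivity singles out the Gibbs vectors as the states that can be supplied for free~\cite{PW,Lenard,Brandao}, and energy-conserving interactions with them approximate every element of $\mathcal S^{q(\beta)}$~\cite{Janzing}.

At absolute zero there are competing candidates. Narasimhachar and Gour~\cite{NG} compared the maps that never raise the energy with the maps that merely fix the ground state, and they left the effect of catalysts as an open problem. The resulting discontinuity at zero temperature is also noted in~\cite{vE}. Cunden, Czartowski, Gramegna and Ligab\`o~\cite{CCGL} recently computed the limit of $\mathcal S^{q(\beta)}$ for an arbitrary degeneracy pattern $\mu$. It is the semigroup $\cT_\mu$ of block-triangular (BT) stochastic matrices with column-substochastic diagonal blocks, and it is in general smaller than $\mathcal S^{q(\infty)}$.

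Thus the equilibrium state no longer determines the allowed operations. How many consistent versions of zero-temperature thermodynamics are there? In particular, which of them satisfy
\begin{equation}\label{eq:question}
\Lim\mathcal S^{q(\beta)}\subseteq\cC\subseteq\mathcal S^{q(\infty)}\ ?
\end{equation}
A physical theory concerns all systems at once. As usual in resource theories~\cite{CFS,CG}, we ask that its operations can be performed in sequence and in parallel. We also count an operation as allowed if it can be performed with a catalyst that is returned unchanged for every input.

In this paper we classify the theories with these properties. The solutions of~\eqref{eq:question} are totally ordered and fill a closed interval. At one end, the theory is described by a R\'enyi index $\alpha$, which measures how far the population of an excited level can be compressed without loss of energy. The limit found in~\cite{CCGL} is the point $\alpha=\infty$. Beyond $\alpha=1$ the energy is allowed to rise, and the theory is described by a second parameter $t$, which fixes the odds at which energy can be gambled. The semigroup $\mathcal S^{q(\infty)}$ is the point $t=-\infty$. The main content of the classification is that a single matrix, however small the system it acts on, generates the whole of the first theory in this chain that contains it. We then explain both parameters as zero-temperature limits of the second laws of~\cite{Brandao}, with $t=\lim(\alpha-1)\beta$.

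The positive-temperature part of the classification is the known argument recalled above. The new part concerns absolute zero. Its closest precedents compare states: $\ell_\alpha$ norms govern catalytic majorisation~\cite{AN08} and are characterised by multiplicativity~\cite{AN11}, while exponential means govern catalytic stochastic dominance~\cite{AN09,MPST}. Here the objects being classified are the sets of operations, as in the classification of reversible gates~\cite{AGS}. We borrow the catalyst of~\cite{Duan}, the use of level sets of tensor powers from~\cite{AN11}, the converse of Schur's test~\cite{Gagliardo}, and the gambling viewpoint of~\cite{DS}. For a single gamble, $t$ is the adjustment coefficient of ruin theory, up to sign, which also underlies the riskiness index of~\cite{AS}. Our results concern stochastic matrices. We do not classify the action of quantum theories on coherences.

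\subsection{Outline of the paper}
Section~\ref{sec:prelim} fixes the notation and states the axioms. Section~\ref{sec:results} contains the classification and its consequences. All proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Systems and stochastic matrices}
A \textbf{system} is a finite nonempty set $A$ with real energies $E_i\ge0$, $i\in A$, whose minimum is $0$. We write $A_0$ for the set of ground states, $A_+=A\setminus A_0$ for the set of excited states, and $g_A=|A_0|$. The composite $A\otimes B$ is the product set with additive energies, and $\mathbf 1$ is the one-point system.

A \emph{state} is a probability row vector. The Gibbs vector of $A$ is $q_A(\beta)$. Its limit $u_A=q_A(\infty)$ is uniform on $A_0$. A row-stochastic matrix $P\colon A\to B$ acts by $x\mapsto xP$, and its rows are denoted by $P_i$. We call $P$ \textbf{triangular} if $P_{ij}=0$ whenever $E_j>E_i$. A transition with $E_j<E_i$ is a \emph{decay}.

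The \emph{diagonal block} $P^e$ is the submatrix with rows and columns of energy $e$. Let $\|M\|_\alpha$ be the norm of $x\mapsto xM$ on $\ell_\alpha$, with empty matrices having norm $0$. Thus $\|M\|_1$ is the largest row sum of a nonnegative matrix, and $\|M\|_\infty$ is its largest column sum. These norms are multiplicative under tensor products. Set
\begin{equation}
N_\alpha(P)=\Bigl(\frac{g_B}{g_A}\Bigr)^{1-1/\alpha}\max_e\|P^e\|_\alpha,\qquad 1\le\alpha\le\infty .
\end{equation}
We have $N_1(P)\le1$. By the Riesz--Thorin theorem and continuity, $\{\alpha:N_\alpha(P)\le1\}$ is a closed interval containing $1$.

The \textbf{exponential mean energy} of a state is
\begin{equation}
U_t(x)=\frac1t\log\sum_i x_ie^{tE_i}\quad(t\ne0),\qquad U_0(x)=\sum_i x_iE_i .
\end{equation}
It is continuous and nondecreasing in $t$, and additive under tensor products. As $t\to+\infty$ or $t\to-\infty$, it tends to the largest or the smallest energy in the support of $x$.

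\subsection{Thermodynamic theories}
Consider a family $\cC$ of sets $\cC(A,B)$ of stochastic matrices $A\to B$, one for each pair of systems. The elements of $\cC(\mathbf 1,A)$ are the \emph{free states} of $A$.

\begin{defn}\label{def:theory}
The family $\cC$ is a \textbf{theory} if the following hold.
\begin{enumerate}
\item[(A1)] Each $\cC(A,B)$ is nonempty, closed and convex, and $\cC$ is closed under matrix products and tensor products.
\item[(A2)] $\cC$ contains all energy-conserving bijections and all discarding maps $A\to\mathbf 1$.
\item[(A3)] Every free state of a two-state system with $E_1>E_2$ satisfies $x_1\le x_2$.
\item[(A4)] Let $P\in\cC(A\otimes K,B\otimes K)$, let $\kappa$ be a state of $K$ with full support, and let $Q\colon A\to B$ be stochastic. If
\begin{equation}\label{eq:cat}
(x\otimes\kappa)P=xQ\otimes\kappa\qquad\text{for all states $x$ of $A$},
\end{equation}
then $Q\in\cC(A,B)$.
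\end{enumerate}
\end{defn}

In a theory, every $\cC(A,A)$ is a compact convex semigroup with identity. The axioms mention neither a temperature nor a monotone. The catalyst in (A4) does not depend on the input, as for the catalytic channels studied in~\cite{Son}. It must also be returned exactly and without correlations.

\subsection{Kuratowski convergence}
Let $(X_\beta)$ be a family of sets of stochastic matrices of a fixed size, and let $X$ be a closed set. We write $\Lim X_\beta=X$ if two conditions hold. First, every cluster point as $\beta\to\infty$ of matrices chosen from $X_\beta$ lies in $X$. Second, $\operatorname{dist}(P,X_\beta)\to0$ for every $P\in X$. It is enough to check the second condition on a dense subset of $X$.

\section{Results}\label{sec:results}

Theorem~\ref{thm:main} lists all theories, and Corollary~\ref{cor:sim} turns the list into a criterion for one matrix to simulate another. Theorem~\ref{thm:limits} relates the list to the R\'enyi second laws. Theorem~\ref{thm:corr} treats correlated catalysts. Section~\ref{sec:three} illustrates the results in dimension three.

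\subsection{The classification}

\begin{defn}
We define the following families of stochastic matrices $P\colon A\to B$.
\begin{enumerate}
\item For $0\le\beta\le\infty$, $\cG_\beta$ consists of the matrices with $q_A(\beta)P=q_B(\beta)$.
\item For $1<\alpha\le\infty$, $\cR_\alpha$ consists of the triangular matrices with $N_\alpha(P)\le1$. We write $\cT=\cR_\infty$.
\item For $t\in\R$, $\hE_t$ consists of the matrices with
\begin{equation}\label{eq:Et}
U_t(P_i)\le E_i\qquad\text{for all }i\in A .
\end{equation}
The family $\hE_{\infty}$ consists of all triangular matrices, and $\hE_{-\infty}$ consists of all matrices whose rows $P_i$, $i\in A_0$, are supported on $B_0$.
\item For $-\infty\le t\le\infty$, $\cE_t=\hE_t\cap\cG_\infty$.
\end{enumerate}
\end{defn}

Explicitly, $P\in\cT$ means that $P$ is triangular and
\begin{equation}\label{eq:BT}
\sum_{i:\,E_i=E_j}P_{ij}\le\frac{g_A}{g_B}\qquad\text{for all }j\in B .
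\end{equation}
If $A$ has degeneracy pattern $\mu$, then $\cT(A,A)=\cT_\mu$ and $\cG_\infty(A,A)=\mathcal S^{q(\infty)}$. These are the two semigroups compared in~\cite{CCGL}.

\begin{thm}\label{thm:main}
The theories in the sense of Definition~\ref{def:theory} are exactly
\begin{equation}\label{eq:list}
\cG_\beta\ \ (0\le\beta<\infty),\qquad
\cR_\alpha\ \ (1<\alpha\le\infty),\qquad
\cE_t\ \text{ and }\ \hE_t\ \ (-\infty\le t\le\infty),
\end{equation}
and these are pairwise distinct. The theories with $\cT\subseteq\cC\subseteq\cG_\infty$ are the $\cR_\alpha$ and the $\cE_t$. They form a chain: for $\infty>\alpha>\alpha'>1$ and $\infty>t>t'>-\infty$,
\begin{equation}\label{eq:chain}
\cT=\cR_\infty\subsetneq\cR_\alpha\subsetneq\cR_{\alpha'}\subsetneq\cE_\infty\subsetneq\cE_t\subsetneq\cE_{t'}\subsetneq\cE_{-\infty}=\cG_\infty .
\end{equation}
\end{thm}

We put $\cR_1:=\cE_\infty$ for the point where the two arcs meet. The theories $\hE_t$ differ from the $\cE_t$ by allowing erasure inside the ground space.

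\begin{rem}
Axiom (A4) is not needed at positive temperature, see Lemma~\ref{lem:free}. At absolute zero it cannot be dropped. Impose triangularity and~\eqref{eq:BT} only on the rows of energy at most $1$, and leave the other rows arbitrary. This family satisfies (A1)--(A3) and is not in~\eqref{eq:list}.
\end{rem}

\begin{rem}
Suppose that a family of quantum channels satisfies the analogues of (A1)--(A4), with unitaries in place of bijections. Dephasing in an energy eigenbasis is a mixture of energy-conserving unitaries, so it is allowed. Composing with it on both sides shows that the transition matrices $\langle j|\Phi(|i\rangle\langle i|)|j\rangle$ of the allowed channels $\Phi$ form a theory. Hence the action of such a family on populations is one of~\eqref{eq:list}.
\end{rem}

\subsection{Simulation at absolute zero}
The matrices of $\cT$ can be realised by a bath in its uniform ground state and a random energy-conserving permutation, as shown in the proof of Lemma~\ref{lem:free}. Suppose that one further device $P$ is available. Let $\langle P\rangle$ be the smallest family that contains $\cT$ and $P$ and satisfies (A1) and (A4). We say that $P$ \textbf{simulates} $Q$ if $Q\in\langle P\rangle$. Thus a simulation may use any number of copies of $P$, and may use mixtures, limits and catalysts repeatedly.

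\begin{cor}\label{cor:sim}
Let $P\in\cG_\infty$. If $P$ is triangular, then
\[
\langle P\rangle=\cR_{\alpha(P)},\qquad \alpha(P)=\max\{\alpha\in[1,\infty]:N_\alpha(P)\le1\}.
\]
Otherwise, with $\sup\emptyset=-\infty$,
\[
\langle P\rangle=\cE_{t(P)},\qquad t(P)=\sup\{t\in\R:U_t(P_i)\le E_i\text{ for all }i\}.
\]
In particular, of any two matrices in $\cG_\infty$, on arbitrary systems, one simulates the other.
\end{cor}

\subsection{Zero-temperature limits of the second laws}
Let $D_\alpha(x\|q)=\frac1{\alpha-1}\log\sum_i x_i^\alpha q_i^{1-\alpha}$ be the R\'enyi divergence, extended by continuity to $\alpha=1$ and $\alpha=\infty$. Fix systems $A$ and $B$. Requiring that $D_\alpha(\,\cdot\,\|q(\beta))$ never increase gives $\cG_\beta(A,B)$, whatever the value of $\alpha>0$. The different second laws separate once a small violation is tolerated. Define
\begin{equation}
\cL_\beta(\alpha)=\Bigl\{P\colon A\to B\ :\ D_\alpha\bigl(xP\|q_B(\beta)\bigr)\le D_\alpha\bigl(x\|q_A(\beta)\bigr)+\beta^{-1/2}\ \text{ for all states }x\Bigr\}.
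\end{equation}

\begin{thm}\label{thm:limits}
As $\beta\to\infty$,
\begin{align}
\Lim\cL_\beta(\alpha)&=\cR_\alpha(A,B), && 1<\alpha\le\infty,\label{eq:lim1}\\
\Lim\cL_\beta(1+t/\beta)&=\cE_t(A,B), && t\in\R,\label{eq:lim2}\\
\Lim\cL_\beta(\alpha)&=\cG_\infty(A,B), && 0<\alpha<1.\label{eq:lim3}
\end{align}
\end{thm}

The chain~\eqref{eq:chain} is therefore the R\'enyi axis, with the point $\alpha=1$ stretched into a line and the interval $0<\alpha<1$ collapsed to a point. The two ends of~\eqref{eq:question} are both zero-temperature limits, but of different second laws. The arc $\cR_\alpha$ is built from the blockwise $\alpha$-norms that occur in the lexicographic inequalities of~\cite{CCGL}. The theories $\cE_t$ with finite $t\ne0$ do not appear at any fixed $\alpha$.

\subsection{Correlated catalysts}
Catalysts become more powerful when only their marginal has to be restored~\cite{Mueller}. The corresponding strengthening of (A4) reads as follows.
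\begin{enumerate}
\item[(A4$'$)] Let $P\in\cC(A\otimes K,B\otimes K)$ and let $\kappa$ have full support. If the $K$-marginal of $(x\otimes\kappa)P$ is $\kappa$ for all states $x$, then the matrix taking $x$ to the $B$-marginal belongs to $\cC(A,B)$.
\end{enumerate}

\begin{thm}\label{thm:corr}
The theories that satisfy \textup{(A4$'$)} are the $\cG_\beta$, $0\le\beta<\infty$, and $\hE_0$.
\end{thm}

Under (A4$'$) the temperature determines the theory, including at absolute zero. The zero-temperature theory is then neither of the two limits in~\eqref{eq:question}. Its only law is that the mean energy does not increase.

\subsection{The chain in dimension $n=3$}\label{sec:three}
Order the states so that $E_1\ge E_2\ge E_3=0$. For the degeneracy patterns $(3)$ and $(1,2)$, the two ends of~\eqref{eq:chain} coincide. Each of the other two patterns detects one arc.

For the energies $(1,1,0)$, of pattern $(2,1)$,
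\begin{equation}\label{eq:ex1}
\begin{pmatrix}\lambda&0&1-\lambda\\ \lambda&0&1-\lambda\\0&0&1\end{pmatrix}\in\cR_\alpha
\quad\Longleftrightarrow\quad \lambda\le 2^{1/\alpha-1}.
\end{equation}
This matrix erases an excited bit with probability $\lambda$ and otherwise loses the energy. BT-stochastic matrices allow only $\lambda\le1/2$.

For the energies $(2,1,0)$, of pattern $(1,1,1)$,
\begin{equation}\label{eq:ex2}
\begin{pmatrix}1&0&0\\ \lambda&0&1-\lambda\\0&0&1\end{pmatrix}\in\cE_t
\quad\Longleftrightarrow\quad \lambda\le\frac1{1+e^{t}}.
\end{equation}
This is a double-or-nothing bet. By Corollary~\ref{cor:sim}, every theory in the chain is generated over $\cT$ by one of these $3\times3$ matrices. The matrix~\eqref{eq:ex2} with $\lambda=1$ is the one used in~\cite{CCGL} to separate the two limits. It simulates all of $\cG_\infty$.

\section{Proofs}\label{sec:proofs}

The proof of Theorem~\ref{thm:main} has four parts. We check the axioms for the listed families and determine the free states of an arbitrary theory. At zero temperature we then pass to an auxiliary family $\cD$ in which the ground state plays no role. Finally we classify the possible families $\cD$.

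\begin{lem}\label{lem:axioms}
The families~\eqref{eq:list} are pairwise distinct theories, and~\eqref{eq:chain} holds.
\end{lem}

\begin{proof}
Axioms (A1)--(A3) are immediate for $\cG_\beta$, $0\le\beta\le\infty$, and for $\hE_{\pm\infty}$. For finite $t$, condition~\eqref{eq:Et} is a system of linear inequalities, equivalent to $U_t(xP)\le U_t(x)$ for all $x$. It implies $P\in\hE_{-\infty}$. Together with the additivity of $U_t$, this gives (A1)--(A4) for $\hE_t$.

For triangular matrices, $(PP')^e=P^eP'^e$, and the diagonal blocks of $P\otimes P'$ are direct sums of the matrices $P^e\otimes P'^{e'}$. Hence $\cR_\alpha$ is closed under both products. It is closed and convex. It contains the energy-conserving bijections and the matrices with all rows equal to $u_B$, which include the discarding maps. The only state $y$ on $B_0$ with $g_B^{1-1/\alpha}\|y\|_\alpha\le1$ is $u_B$, so $\cR_\alpha\subseteq\cG_\infty$. This gives (A1)--(A3) for $\cR_\alpha$.

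Now assume~\eqref{eq:cat}. If $P\in\cG_\beta$ with $\beta<\infty$, take $x=q_A(\beta)$. Additivity and monotonicity of the relative entropy give $D_1(q_A(\beta)Q\|q_B(\beta))\le0$, so $Q\in\cG_\beta$.

If $P$ is triangular, then so is $Q$, because the largest energy in the support of a state is additive. Let $\kappa'$ be the part of $\kappa$ at the highest energy $e'$ of $K$. For $x$ supported at energy $e$, the part of~\eqref{eq:cat} at energy $e+e'$ reads $(x\otimes\kappa')P^{e+e'}=xQ^e\otimes\kappa'$. Taking norms gives $N_\alpha(Q)\le N_\alpha(P)$. This proves (A4) for $\hE_\infty$ and $\cR_\alpha$.

If $P\in\hE_{-\infty}$, it does not decrease the probability of the ground space. That probability is multiplicative, and it is positive for $\kappa$. Hence $Q\in\hE_{-\infty}$. For $x=u_A$ the ground space then has the same probability before and after $P$, so it receives no mass from excited states. Writing $\kappa^0$ for the ground part of $\kappa$, we obtain $(u_A\otimes\kappa^0)P^0=u_AQ\otimes\kappa^0$. If $P\in\cG_\infty$, the columns of $P^0$ sum to $g_A/g_B$. Comparing largest entries gives $\|u_AQ\|_\infty\le1/g_B$, that is, $u_AQ=u_B$. Thus $\hE_{-\infty}$ and $\cG_\infty$ are theories, and so are the intersections $\cE_t$.

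The inclusions in~\eqref{eq:chain} follow from the properties of $N_\alpha$ and $U_t$ in Section~\ref{sec:prelim}. Examples~\eqref{eq:ex1} and~\eqref{eq:ex2} separate the values of $\alpha$ and $t$. The remaining pairs of theories have different free states.
\end{proof}

The next lemma follows the standard arguments of~\cite{PW,Lenard,Janzing}.

\begin{lem}\label{lem:free}
If $\cC$ satisfies \textup{(A1)--(A3)}, then one of the following holds:
\begin{enumerate}
\item[(a)] $\cC=\cG_\beta$ for some $0\le\beta<\infty$;
\item[(b)] $\cT\subseteq\cC\subseteq\cG_\infty$;
\item[(c)] $\cT\subseteq\cC\subseteq\hE_{-\infty}$, and $\cC$ contains every stochastic matrix between systems without excited states.
\end{enumerate}
\end{lem}

\begin{proof}
Let $x$ be a free state, and let $i\ne j$ satisfy $E_j\ge E_i$ and $x_i+x_j>0$. Take a system $\{0,1\}$ with gap $E_j-E_i$. Append $x$, exchange $(0,j)$ with $(1,i)$, and discard the appended system. This moves $0$ to $1$ with probability $x_j$, and $1$ to $0$ with probability $x_i$. Iterating from any free state shows that
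\begin{equation}\label{eq:qubit}
(x_i,x_j)/(x_i+x_j)\quad\text{is a free state of }\{0,1\}.
\end{equation}
By (A3), every free state is therefore \emph{passive}: $E_j>E_i$ implies $x_j\le x_i$.

\emph{Positive temperature.} Suppose that a free state $x$ has $x_j>0$ for some excited $j$. Fix a ground state $i$ and define $\beta\in[0,\infty)$ by $x_i/x_j=e^{\beta E_j}$. Let $y$ be a free state of any system, and let $a,b$ be indices with $y_b>0$. For integers $m\ge1$ and $k$ with $kE_j<m(E_b-E_a)$, passivity of $y^{\otimes m}\otimes x^{\otimes|k|}$ gives $(y_a/y_b)^m\ge e^{\beta kE_j}$. Hence $y_a/y_b\ge e^{\beta(E_b-E_a)}$. In particular $y_a>0$, and exchanging $a$ and $b$ gives equality. So the free states are exactly the Gibbs vectors, and $\cC\subseteq\cG_\beta$.

Conversely, let $P\in\cG_\beta(A,A)$. Take a bath with $\lceil Me^{\beta k\cdot E}\rceil$ states of energy $k\cdot E=\sum_ik_iE_i$ for each label $k\in\{0,\dots,L\}^A$. In its Gibbs state, $k$ becomes uniform as $M\to\infty$. Group the joint states with labels $(i,k)$ by the value of $s=k+\mathbf e_i$, where $\mathbf e_i$ is a unit vector. The energy is constant on each group. If all $s-\mathbf e_j$ lie in $\{0,\dots,L\}^A$, the group has $Me^{\beta s\cdot E}e^{-\beta E_i}+O(1)$ states with system label $i$. Since $P$ fixes the Gibbs vector, some permutation of the group changes the label $i$ to $j$ on a fraction $P_{ij}+O(1/M)$ of these states, for all $i,j$. Use the identity on the other groups, and discard the bath. Letting $M\to\infty$ and then $L\to\infty$ gives $P\in\cC$. For $P\in\cG_\beta(A,B)$, append $q_B(\beta)$, apply the Gibbs-preserving matrix on $A\otimes B$ whose row $(i,b)$ is $q_A(\beta)\otimes P_i$, and discard $A$. This proves (a).

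\emph{Zero temperature.} Suppose now that all free states are supported on ground states. Averaging over permutations shows that every $u_A$ is free. Hence $\cC\subseteq\hE_{-\infty}$.

Let $P\in\cT(A,B)$. Take a bath $R$ with one ground state $\circ$, and one state of energy $E_i-E_j$ for each triple $(i,b,j)\in A\times B_0\times B$ with $E_j<E_i$. Append $u_B$ and $u_R$ to $A$. For each $a\in A_0$ and $j\in B$, move $(i,b,\circ)$ with probability $P_{ij}/g_A$ to
\[
(a,j,\circ)\quad\text{if }E_j=E_i,\qquad\qquad (a,j,(i,b,j))\quad\text{if }E_j<E_i .
\]
These rows conserve energy, and their column sums are at most $1$ by~\eqref{eq:BT}. In each energy level they can be completed to a doubly stochastic matrix. By Birkhoff's theorem, they are therefore realised by a mixture of energy-conserving permutations. Discarding $A$ and $R$ gives $P\in\cC$.

If the $u_A$ are the only free states, then (b) holds. Otherwise some free $x$ has $x_i>x_j$ for two ground states. Applying~\eqref{eq:qubit} to $x^{\otimes m}$ and letting $m\to\infty$ shows that a degenerate bit in the state $0$ is free. On a system $B$ without excited states, appending this bit, exchanging $(a,0)$ with $(b,1)$, and discarding the bit sends $a$ to $b$ and fixes the other states. So a fixed state $b_0$ of $B$ can be prepared. A function $f\colon A\to B$ is realised by appending $b_0$, exchanging $(i,b_0)$ with $(i,f(i))$ for each $i$, and discarding $A$. Convexity gives (c).
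\end{proof}

From now until the end of the proof of Theorem~\ref{thm:main}, $\cC$ is a theory in case (b) or (c).

A \textbf{register} is a finite nonempty set $S$ with arbitrary real energies. Let $S[h]$ be the system obtained by adding $h$ to all energies and adjoining a single ground state $\circ$. Here $h$ must be \emph{admissible}, meaning that all shifted energies are positive. For a stochastic matrix $M\colon S\to S'$, let $M[h]\colon S[h]\to S'[h]$ fix $\circ$ and act as $M$ elsewhere. Define
\begin{equation}
\cD=\{M:\ M[h]\in\cC\text{ for some admissible }h\}.
\end{equation}
Membership in $\cD$ is unaffected by a common shift of the input and output energies. A stochastic matrix between registers is a \emph{BT matrix} if it is triangular and its diagonal blocks have column sums at most $1$. BT matrices belong to $\cD$. They include energy-conserving injections, random permutations within a level, and arbitrary decays. In particular, rows can be deleted from a matrix in $\cD$.

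We will use one observation several times. An energy-conserving injection between systems with a single ground state lies in $\cT$. So does its left inverse that sends all states outside the image to the ground state.

\begin{lem}\label{lem:height}
If $M\in\cD$, then $M[h]\in\cC$ for every admissible $h$. The family $\cD$ is closed under products, mixtures, limits, tensor products, direct sums, and deletion of zero columns.
\end{lem}

\begin{proof}
Let $M[h]\in\cC$ and $s>0$. Let $F=\{0,1\}$ have gap $s$. Embed $S[h+s]$ in $S[h]\otimes F$ by $i\mapsto(i,1)$ and $\circ\mapsto(\circ,0)$. Apply $M[h]\otimes I$ and then the left inverse of the corresponding embedding of $S'[h+s]$. This gives $M[h+s]\in\cC$. So $M[h]\in\cC$ for all large $h$.

Now let $h$ be any admissible value. Choose $s>0$ smaller than all excited energies of $S[h]$, and an integer $L\ge1$ with $M[h+Ls]\in\cC$. Let $K=\{0,\dots,L\}$, where $l$ has energy $ls$. For $0<\delta<1$, let $\kappa$ be the state with $\kappa_l=\delta\kappa_{l+1}$ for $l<L$. Summing these relations gives $\kappa_L=1-\delta+\delta\kappa_0$. Compose the following three maps.
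\begin{enumerate}
\item Map $S[h]\otimes K$ to $S[h+Ls]\otimes K$ by
\[
(\circ,l)\mapsto(\circ,l),\qquad (i,L)\mapsto(i,0),\qquad (i,l)\mapsto(\circ,l+1)\quad(l<L).
\]
\item Apply $M[h+Ls]\otimes I$.
\item Map $S'[h+Ls]\otimes K$ to $S'[h]\otimes K$ as follows. Fix each $(\circ,l)$. Send $(j,0)$ to $(j,l)$ with probability $(1-\delta)\kappa_l/\kappa_L$, for $0\le l\le L$, and to $(\circ,0)$ with probability $\delta\kappa_0/\kappa_L$. Send the remaining states to $(\circ,0)$.
\end{enumerate}
The first and third maps are triangular, and each of their columns has at most one energy-conserving entry. They therefore lie in $\cT$. The composite satisfies~\eqref{eq:cat}, where $Q$ fixes $\circ$ and sends $i$ to $j$ with probability $(1-\delta)M_{ij}$ and to $\circ$ with probability $\delta$. By (A4), $Q\in\cC$. Letting $\delta\to0$ gives $M[h]\in\cC$.

A common $h$ can now be used for products, mixtures and limits. For tensor products, embed $(S\times R)[2h]$ in $S[h]\otimes R[h]$ in the obvious way. For direct sums, embed $(S\sqcup R)[h]$ in $S[h]\otimes R[h]$ by $i\mapsto(i,\circ)$ for $i\in S$ and $r\mapsto(\circ,r)$ for $r\in R$. In both cases, apply the tensor product of the two given matrices and then the left inverse of the output embedding. Zero columns are deleted by the left inverse of an inclusion.
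\end{proof}

The next lemma recovers $\cC$ from $\cD$. For systems $A,B$, let $J\colon B_0\to A_0$ be the matrix with all entries $1/g_A$. Then
\begin{equation}\label{eq:J}
\|J\|_\alpha=(g_B/g_A)^{1-1/\alpha}.
\end{equation}

\begin{lem}\label{lem:link}
\begin{enumerate}
\item[(i)] If $P\in\cC(A,B)$, then $P\otimes J\in\cD$.
\item[(ii)] Let $Q\in\hE_{-\infty}(A,B)$ have ground block $Q^0\in\cC(A_0,B_0)$. Let $\varepsilon>0$ be smaller than all positive energies of $A$ and $B$. Let $B^\varepsilon$ be the register obtained from $B$ by raising the ground energy to $\varepsilon$, and let $Q^+\colon A_+\to B^\varepsilon$ consist of the excited rows of $Q$. If $A_+=\emptyset$ or $Q^+\otimes J\in\cD$, then $Q\in\cC$.
\item[(iii)] $\cD$ satisfies \textup{(A4)}, with registers in place of systems.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $F$ have one ground state, and the states $A_0\times B_0$ at energy $1$. Map $(A\times B_0)[1]$ to $A\otimes F$ by sending $(i,b)$ to $(i,(a,b))$ with $a$ uniform, and $\circ$ to the uniform ground state. Apply $P\otimes I$. Then map $B\otimes F$ to $(B\times A_0)[1]$ by $(j,(a,b))\mapsto(j,a)$, sending all other states to $\circ$. The nonzero column sums in~\eqref{eq:BT} equal $1/g_A$ for the first map and $g_B$ for the last, so both lie in $\cT$. The composite is $(P\otimes J)[1]$.

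(ii) If $A_+=\emptyset$, then $Q$ is $Q^0$ followed by the inclusion $B_0\to B$, which lies in $\cT$. Otherwise put $S=A_+\times B_0$, $S'=B^\varepsilon\times A_0$, $h=-\varepsilon/2$ and $N=g_Ag_B$. Let $F$ have $N$ ground states and one state $*$ of energy $\varepsilon/2$. Map $A$ to $S[h]\otimes F\otimes A_0$ by
\[
i\mapsto((i,b),*,a)\quad(i\in A_+),\qquad i\mapsto(\circ,f,i)\quad(i\in A_0),
\]
with $b\in B_0$, $a\in A_0$ and $f\in F_0$ independent and uniform. This map conserves energy, and its column sums are at most $1/N=g_A/(Ng_A)$. So it lies in $\cT$.

Next apply $(Q^+\otimes J)[h]\otimes I\otimes Q^0$, which lies in $\cC$ by Lemma~\ref{lem:height}. Finally map $S'[h]\otimes F\otimes B_0$ to $B$ by
\[
((j,a),*,b)\mapsto j,\qquad(\circ,f,b)\mapsto b\quad(f\in F_0),
\]
and let all other states decay to a ground state. This map is triangular, and every state of $B$ has exactly $N$ preimages of its own energy. So it also lies in $\cT$. The composite is $Q$.

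(iii) Let $P\colon S\times K\to S'\times K$ belong to $\cD$ and satisfy~\eqref{eq:cat}. Shift the energies of $K$ so that it is a system. Consider the matrix $S[h]\otimes K\to S'[h]\otimes K$ that is the identity on $\{\circ\}\times K$ and equals $P$ elsewhere. Its ground block is an identity. Its excited rows form the direct sum of $P$ and an identity, followed by an inclusion. The corresponding $J$ is doubly stochastic. By (ii), this matrix lies in $\cC$. Now (A4) gives $Q[h]\in\cC$.
\end{proof}

For states on registers, write $x\to y$ if $y=xM$ for some $M\in\cD$. A \textbf{source} is the uniform state on a register whose energies are all $0$. The one-point source is denoted by $\mathbf o$. If $x$ is a source and $x\to y$, then the matrix with all rows equal to $y$ lies in $\cD$, since the input can first be randomised. Points of probability zero in $y$ can be added or removed freely.

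\begin{lem}\label{lem:source}
Let $x$ be a source.
\begin{enumerate}
\item[(i)] If $x^{\otimes n}\to y^{\otimes n}$ for some $n\ge1$, then $x\to y$.
\item[(ii)] Let $z$ be a state and $d>0$. Write the part of $z$ at energies $\ge-d$ as $\sum_aw_az_a$, where the $z_a$ are states with disjoint supports. Suppose that for each $a$,
\[
x\to\lambda_az_a\oplus(1-\lambda_a)r_a,
\]
where $\lambda_a>0$ and $r_a$ is a state supported at energies $\ge-d$. If $\sum_aw_a/\lambda_a<1$, then $x\to z$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We may assume that $y$ has full support. Following~\cite{Duan}, take
\[
\kappa=\frac1n\bigoplus_{k=0}^{n-1}x^{\otimes(n-1-k)}\otimes y^{\otimes k}.
\]
Up to an energy-conserving relabelling, $y\otimes\kappa$ is obtained from $x\otimes\kappa$ by replacing the summand $x^{\otimes n}$ with $y^{\otimes n}$. A direct sum therefore gives $x\otimes\kappa\to y\otimes\kappa$. Randomise the first factor beforehand and apply Lemma~\ref{lem:link}(iii).

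(ii) By a BT matrix, split $x$ into labelled copies with weights $w_a/\lambda_a$ and one leftover copy. Apply the $a$th conversion to the $a$th copy. This produces every $w_az_a$. All other mass lies at energies $\ge-d$, and its total is the mass of $z$ below $-d$. Let it decay to that part of $z$.
\end{proof}

The two lemmas that follow show how to exploit a single violation of one of the laws.

\begin{lem}\label{lem:gamble}
Let $t\in\R\setminus\{0\}$, and suppose that $U_t(M_i)>E_i$ for some row of some $M\in\cD$. Then $\mathbf o\to y$ for every state $y$ with $U_t(y)<0$.
\end{lem}

\begin{proof}
Let $W$ be the random energy gain in that row, and choose $w$ with $|W|\le w$. Let $X_k$ be the random walk with steps distributed as $W$ and $X_0=0$. Since $W>0$ with positive probability, the walk leaves every bounded interval almost surely.

The walk can be run within $\cD$ up to any bounded stopping time. Indeed, take the histories of the walk as the points of a register, with the current position as energy. Each step is a direct sum of identities and shifted copies of the given row. Put $z=y^{\otimes n}$ and $\rho=\sum_jy_je^{tE_j}$. By Lemma~\ref{lem:source}(i), it suffices to prove $\mathbf o\to z$ for some $n$.

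\emph{The case $t>0$.} Here $\rho<1$ and $e^{tX_k}$ is a submartingale. Let $d=1+w$. For a point $s$ with $E_s\ge-d$, stop the walk when it leaves $[-1,E_s+d]$. If $\pi$ is the probability of leaving upwards, optional stopping gives
\[
1\le\pi\,e^{t(E_s+d+w)}+e^{-t}.
\]
Truncate the stopping time so that at least half of $\pi$ is retained. Let the histories that left upwards decay to $s$. All other histories have energy $\ge-d$. We have reached $s$ with a probability $\lambda_s\ge ce^{-tE_s}$, where $c>0$ depends only on $t$ and $w$. Hence
\[
\sum_{s:\,E_s\ge-d}\frac{z_s}{\lambda_s}\le\frac1c\sum_sz_se^{tE_s}=\frac{\rho^n}{c}<1
\]
for large $n$, and Lemma~\ref{lem:source}(ii) applies.

\emph{The case $t<0$.} Here $\rho>1$ and $e^{tX_k}$ is a supermartingale. The state $z$ has only polynomially many distinct energies, and $\sum_sz_se^{tE_s}=\rho^n$. For large $n$ there is thus a level $e$ whose mass $m$ satisfies
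\[
m\ge2e^{-tb},\qquad b:=e+w+1 .
\]
Since $m\le1$, we have $b<0$. Let $v\ge0$ be an upper bound for the energies of $z$, and stop the walk when it leaves $[b,v]$. By optional stopping, it leaves downwards with probability at most $e^{-tb}\le m/2$. Truncate the stopping time so that the histories that have not left upwards have total probability at most $m$. These histories have energy at least $b-w>e$. Let them decay to the level $e$, in proportion to $z$. The other histories have energy above $v$, and can decay to the rest of $z$.
\end{proof}

\begin{lem}\label{lem:compress}
Let $1<p<\infty$. Suppose that every matrix in $\cD$ is triangular, and that one of them has a diagonal block $G$ with $\|G\|_p>1$. Let $x$ be a source. Let $y$ consist of a vector $y^0$ at energy $0$ and one point of negative energy. If
\[
\|y^0\|_1<1\qquad\text{and}\qquad\|y^0\|_p<\|x\|_p,
\]
then $x\to y$.
\end{lem}

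\begin{proof}
Put $\theta=1-1/p$.

\emph{Step 1: a compression gate.} Keep only the rows of the level of $G$, shift that level to $0$, and delete the zero columns. Call the resulting matrix $M$. By duality there are nonnegative vectors $v,v'$ with $\|v\|_p=\|v'\|_{1/\theta}=1$ and $vGv'^{T}>1$. The vectors $v^{\otimes k}$ and $v'^{\otimes k}$ take only polynomially many values. The value of $v^{\otimes k}$ on a level set $S$ is at most $|S|^{-1/p}$, and the value of $v'^{\otimes k}$ on a level set $T$ is at most $|T|^{-\theta}$. Since $(vGv'^T)^k$ grows exponentially, for large $k$ some pair of level sets satisfies
\[
\sum_{i\in S,\,j\in T}(G^{\otimes k})_{ij}>|S|^{1/p}|T|^{\theta}.
\]
Restrict $M^{\otimes k}$ to the rows in $S$ and randomise its input. Let all outputs outside $T$ decay to a single point of energy $-d$, where $d>0$ is large enough. We obtain a gate in $\cD$ that sends each point of $S$ into $T$ with one and the same probability
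\[
\lambda>r^\theta,\qquad r:=|T|/|S|,
\]
and otherwise to energy $-d$. Since $\lambda\le1$, we have $r<1$. The gate and the number $d$ are fixed from now on.

\emph{Step 2: arbitrary compression ratios.} Start from a source on $a$ points, and let $b\ge1$ be an integer. Embed the source in $\lceil a/|S|\rceil$ copies of $S$ and apply the gate to each copy. With probability $\lambda$ the energy remains $0$, on at most $ra+|T|$ points. Repeat this on the zero-energy part only. After $k$ rounds, that part has mass $\lambda^k$ and occupies at most $r^ka+|T|/(1-r)$ points. All other mass is at energy $-d$.

Take the least $k\ge0$ with $r^ka\le b$, so that $r^k\ge r\min\{1,b/a\}$. At most $Cb$ zero-energy points remain, where $C=1+|T|/(1-r)$. Send each of them to each of $b$ new zero-energy points with probability $1/(Cb)$, and otherwise to energy $-d$. This is a BT matrix. We have produced the uniform state on $b$ points with probability
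\begin{equation}\label{eq:ratio}
\lambda^k/C\ge c\min\{1,b/a\}^\theta,\qquad c:=r^\theta/C,
\end{equation}
and all failures are at energy $-d$.

\emph{Step 3: many copies.} Let $\rho=\max\{\|y^0\|_1,\|y^0\|_p/\|x\|_p\}<1$. Let $a$ be the number of points of the source $x^{\otimes n}$, so that $\|x\|_p^n=a^{-\theta}$. The zero-energy part of $y^{\otimes n}$ is $(y^0)^{\otimes n}$. It splits into polynomially many sets on which it is constant. If such a set has $b$ points and mass $m$, then $m\le\rho^n$ and $mb^{-\theta}\le\|y^0\|_p^n\le\rho^na^{-\theta}$. Therefore
\[
m\le\rho^n\min\{1,b/a\}^\theta .
\]
By~\eqref{eq:ratio}, each of these sets contributes at most $\rho^n/c$ to the sum in Lemma~\ref{lem:source}(ii). The part of $y^{\otimes n}$ at energies in $[-d,0)$ can be reached with probability $1$ by a decay. Its mass tends to $0$ by the law of large numbers, since $y$ has negative mean energy. Hence $x^{\otimes n}\to y^{\otimes n}$ for large $n$, and Lemma~\ref{lem:source}(i) concludes the proof.
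\end{proof}

It remains to pass from the preparation of states to arbitrary matrices.

\begin{prop}\label{prop:D}
The family $\cD$ is one of the following:
\begin{enumerate}
\item[(I)] all stochastic matrices satisfying~\eqref{eq:Et} for a fixed $t\in[-\infty,\infty)$, where no condition is imposed if $t=-\infty$;
\item[(II)] all triangular stochastic matrices with $\max_e\|M^e\|_\alpha\le1$, for a fixed $\alpha\in[1,\infty]$.
\end{enumerate}
\end{prop}

\begin{proof}
For $M\colon S\to S'$ and $0<\delta<1$, adjoin to $S'$ a point $\flat$ of energy lower than all energies of $S$ and $S'$. Let $M_\delta$ act as $M$ with probability $1-\delta$ and go to $\flat$ otherwise. By Lemma~\ref{lem:height}, $M\in\cD$ as soon as all $M_\delta\in\cD$.

\emph{Suppose that some matrix in $\cD$ is not triangular.} Let $t$ be the supremum of the real $s$ such that $U_s(P_i)\le E_i$ for all rows of all $P\in\cD$. Then $t<\infty$, and by continuity $\cD$ is contained in the family (I).

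Let $M$ belong to that family, and put $Q=M_\delta$. There is a nonzero $s>t$ with $U_s(Q_i)<E_i$ for all $i$. For finite $t$, this follows from $U_t(Q_i)<E_i$ and continuity. For $t=-\infty$, it follows from $U_s(Q_i)\to E_\flat$ as $s\to-\infty$. These strict inequalities persist if all output energies are raised by a small $\eta>0$.

Since $s>t$, the hypothesis of Lemma~\ref{lem:gamble} holds at $s$. After a shift by $-E_i$, that lemma shows that each single row $Q_i$, with its outputs raised by $\eta$, lies in $\cD$. Take the direct sum of these rows, and merge the copies of each output by a decay of size $\eta$. This gives $Q\in\cD$.

\emph{Suppose that all matrices in $\cD$ are triangular.} Let $\alpha\in[1,\infty]$ be the largest index for which all their diagonal blocks are contractions. Then $\cD$ is contained in the family (II). If $\alpha=\infty$, this family consists of the BT matrices, and we are done.

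Otherwise let $M$ belong to the family (II), and put $Q=M_\delta$. We now include $\flat$ in $S'$. By continuity there is a finite $p>\alpha$ with $\|Q^e\|_p<1$ for all $e$. The hypothesis of Lemma~\ref{lem:compress} holds for this $p$. We claim that there are rational numbers $\pi_{ij}>0$, indexed by the pairs with $E_i=E_j$, such that
\begin{equation}\label{eq:schur}
\sum_{i:\,E_i=E_j}\pi_{ij}\le1\quad\text{for all }j,\qquad
\sum_{j:\,E_j=E_i}Q_{ij}^{\,p}\,\pi_{ij}^{1-p}<1\quad\text{for all }i .
\end{equation}
This is the converse of Schur's test. For each nonempty block, choose a strictly positive matrix $G\ge Q^e$ with $\nu:=\|G\|_p<1$. Let $v\ge0$ be a unit vector that maximises $\|vG\|_p$. The Lagrange equations are
\[
\sum_jG_{ij}(vG)_j^{p-1}=\nu^pv_i^{p-1},
\]
and they show that $v>0$. For $\pi_{ij}=v_iG_{ij}/(vG)_j$ we get $\sum_i\pi_{ij}=1$ and $\sum_jG_{ij}^p\pi_{ij}^{1-p}=\nu^p$. Rounding the $\pi_{ij}$ slightly down proves the claim.

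Let $N$ be a common denominator of the $\pi_{ij}$, and let $K$ be a register of $N$ points of energy $0$. Choose $\eta>0$ smaller than all positive differences between energies in $S\cup S'$. For each $i\in S$, define a state $y_i$ as follows. For each $j$ with $E_j=E_i$, spread the mass $Q_{ij}$ uniformly over $N\pi_{ij}$ new points of energy $E_i$. Put the remaining mass, which is at least $\delta$, on one point of energy $E_i-\eta$. By~\eqref{eq:schur}, the $p$th power of the norm of the upper part of $y_i$ is
\[
\sum_{j:\,E_j=E_i}Q_{ij}^{\,p}(N\pi_{ij})^{1-p}<N^{1-p}.
\]
The right-hand side is $\|x\|_p^p$ for the source $x$ on $K$. By Lemma~\ref{lem:compress}, the matrix on $\{i\}\times K$ with all rows equal to $y_i$ lies in $\cD$.

Take the direct sum of these matrices over $i$. For each $j$, the points created for $j$ number $\sum_iN\pi_{ij}\le N$, so they can be injected into $\{j\}\times K$. Let the lower point of $y_i$ decay to the sets $\{j\}\times K$ with $E_j<E_i$, in proportion to $Q_{ij}$. Together these moves form a BT matrix into $S'\times K$. Finally randomise $K$. The result satisfies~\eqref{eq:cat} with $\kappa$ uniform. Lemma~\ref{lem:link}(iii) gives $Q\in\cD$.
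\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:axioms} and~\ref{lem:free}, it remains to identify a theory $\cC$ in case (b) or (c). Apply Proposition~\ref{prop:D}, and put $t=\infty$ if $\cD$ is of type (II) with $\alpha=1$.

Type (II) with $\alpha>1$ cannot occur in case (c). Indeed, the erasure $P$ of a degenerate bit has $N_\alpha(P)=2^{1-1/\alpha}>1$, which would contradict Lemma~\ref{lem:link}(i) and~\eqref{eq:J}. Define $\cC'=\cR_\alpha$ for type (II) with $\alpha>1$. Otherwise define $\cC'=\cE_t$ in case (b) and $\cC'=\hE_t$ in case (c). Lemma~\ref{lem:link}(i) and~\eqref{eq:J} give $\cC\subseteq\cC'$.

Conversely, let $Q\in\cC'(A,B)$. Its ground block lies in $\cC$: in case (b) it belongs to $\cT$, and in case (c) every ground block is allowed. If $\cD$ is of type (II), the matrix $Q^+$ of Lemma~\ref{lem:link}(ii) is triangular, and its diagonal blocks are the excited blocks of $Q$. So $Q^+\otimes J\in\cD$ by~\eqref{eq:J}. The same conclusion is trivial for $t=-\infty$. In both cases $Q\in\cC$.

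For finite $t$, replace each excited row $Q_i$ by $(1-\delta)Q_i+\delta u_B$. This makes~\eqref{eq:Et} strict on the excited rows. It then remains valid when the ground energy of $B$ is raised to a small $\varepsilon$. Lemma~\ref{lem:link}(ii) puts the modified matrix in $\cC$, and $\delta\to0$ gives $Q\in\cC$. Thus $\cC=\cC'$.

Finally, $\cG_\beta$ for $\beta<\infty$ and $\hE_t$ have free states other than the $u_A$, so they are not contained in $\cG_\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sim}]
We have $\cT\subseteq\langle P\rangle\subseteq\cG_\infty$, so $\langle P\rangle$ satisfies (A2) and (A3) and is a theory. By Theorem~\ref{thm:main}, it is the smallest member of the chain~\eqref{eq:chain} that contains $P$. This is the member stated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
Below, $c$ and $C$ denote positive constants independent of $\beta$ and of the state $x$.

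For~\eqref{eq:lim1}, put $\theta=1-1/\alpha$. Then $D_\alpha(x\|q)=\theta^{-1}\log\|(x_iq_i^{-\theta})_i\|_\alpha$. So $P\in\cL_\beta(\alpha)$ if and only if the matrix with entries
\[
P_{ij}\Bigl(\frac{q_{A,i}(\beta)}{q_{B,j}(\beta)}\Bigr)^{\theta}
=P_{ij}\Bigl(\frac{g_B}{g_A}\Bigr)^{\theta}e^{\theta\beta(E_j-E_i)}\bigl(1+O(e^{-c\beta})\bigr)
\]
has $\ell_\alpha$ norm at most $\exp(\theta\beta^{-1/2})$. Looking at single entries and at diagonal blocks, we see that every cluster point is triangular and has $N_\alpha\le1$. Conversely, for $P\in\cR_\alpha$ this norm is at most $1+O(e^{-c\beta})$, so $P\in\cL_\beta(\alpha)$ for large $\beta$.

For~\eqref{eq:lim2}, use $s^{1+\eta}=s+\eta s\log s+O(\eta^2)$, which holds uniformly for $s\in[0,1]$. It gives, uniformly in $x$,
\begin{equation}\label{eq:expand}
D_{1+t/\beta}\bigl(x\|q_A(\beta)\bigr)=\beta U_t(x)+\Psi_A(x)+O(1/\beta),\qquad
\Psi_A(x)=\log g_A+\frac{\sum_ie^{tE_i}x_i\log x_i}{\sum_ie^{tE_i}x_i}.
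\end{equation}
For $t=0$ this follows directly from the formula for $D_1$. The function $\Psi_A$ is H\"older continuous with exponent $1/2$. It equals $D_1(x\|u_A)$ on states supported on $A_0$.

Let $P$ be a cluster point. Dividing the defining inequality by $\beta$ gives $P\in\hE_t$. Taking $x=u_A$ and using $U_t\ge0$ gives $\Psi_B(u_AP)\le0$. Since $u_AP$ is supported on $B_0$, it equals $u_B$. So $P\in\cE_t$.

Conversely, let $P\in\cE_t$ satisfy~\eqref{eq:Et} strictly on its excited rows. Such matrices are dense, as one sees by mixing the excited rows with $u_B$. If $x$ has excited mass $m$, then $U_t(xP)-U_t(x)\le-cm$. Also $\Psi_B(xP)-\Psi_A(x)\le C\sqrt m$, because this difference is H\"older continuous and is nonpositive when $m=0$. By~\eqref{eq:expand}, the divergence increases by at most
\[
\sup_{m\ge0}\bigl(C\sqrt m-c\beta m\bigr)+O(1/\beta)=O(1/\beta).
\]
Hence $P\in\cL_\beta(1+t/\beta)$ for large $\beta$.

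For~\eqref{eq:lim3}, let $F_\beta(x)=\sum_ix_i^\alpha q_i(\beta)^{1-\alpha}$ on either system. Then $F_\beta=F_\infty+O(e^{-c\beta})$ uniformly, and the defining inequality reads
\[
F_\beta(xP)\ge e^{-(1-\alpha)\beta^{-1/2}}F_\beta(x).
\]
A cluster point satisfies $F_\infty(u_AP)\ge F_\infty(u_A)=1$, which forces $u_AP=u_B$. Conversely, let $P\in\cG_\infty$ have positive ground mass in every row. Such matrices are dense in $\cG_\infty$. Then $F_\infty(xP)\ge c$, and $F_\infty(xP)\ge F_\infty(x)$ by data processing. Therefore $F_\beta(x)\le(1+O(e^{-c\beta}))F_\beta(xP)$, and $P\in\cL_\beta(\alpha)$ for large $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
The relative entropy with respect to a product state is at least the sum of the relative entropies of the marginals. So the argument of Lemma~\ref{lem:axioms} also gives (A4$'$) for $\cG_\beta$, $\beta<\infty$. The mean energy depends only on the marginals, so $\hE_0$ satisfies (A4$'$) as well.

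Let $\cC$ be a zero-temperature theory in~\eqref{eq:list} that satisfies (A4$'$). We label the states of nondegenerate systems by their energies, and put $B=\{0,2\}$.

First let $A=\{0,a\}$ with $a>1$, and $K=\{0,\dots,L\}$. Fix each $(0,l)$. Send $(a,l)$ to $(2,l-1)$ or $(0,l+1)$ with probability $1/2$ each, replacing $(2,-1)$ by $(0,0)$ and $(0,L+1)$ by $(0,L)$. All these moves are decays, so the matrix lies in $\cT$. It preserves the uniform marginal on $K$. By (A4$'$) and the limit $L\to\infty$, $\cC$ contains the matrix that fixes $0$ and sends $a$ to the uniform state on $B$. For each $t>0$ this state has $U_t>1$, so the matrix is not in $\hE_t$ when $a$ is close to $1$. Hence $\cC$ is $\cE_t$ or $\hE_t$ for some $t\le0$.

Suppose that $-\infty<t<0$. Let $A=\{0,1\}$ and $K=\{0,H\}$. Fix $(0,0)$ and $(0,H)$. Send $(1,H)$ to $(0,0)$ with probability $e^{tH}$, and otherwise to $(2,H)$. Send $(1,0)$ to $(0,0)$ with probability $e^t$, and otherwise to $(0,H)$. This matrix lies in $\cE_t$. For both inputs it preserves the marginal $\kappa$ determined by $(1-e^t)\kappa_0=e^{tH}\kappa_H$. As $H\to\infty$ we have $\kappa_H\to1$. So $\cC$ contains the deterministic transition $1\mapsto2$, which contradicts~\eqref{eq:Et}.

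Suppose that $t=-\infty$, and let $K=\{0,1\}$. The map $K\to B\otimes K$ given by $0\mapsto(0,0)$ and $1\mapsto(2,1)$ lies in $\cG_\infty$. By (A4$'$), $B$ has a free state with excited mass, again a contradiction.

Thus $t=0$. Consider the map that leaves $K=\{0,1\}$ unchanged and appends a degenerate bit, which is uniform if $K$ is in state $0$ and has a fixed value otherwise. It lies in $\cE_0$. By (A4$'$), a nonuniform bit is free, and therefore $\cC=\hE_0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGS} S.~Aaronson, D.~Grier and L.~Schaeffer, \emph{The classification of reversible bit operations}, Proc. 8th Innovations in Theoretical Computer Science Conference (2017).

\bibitem{AN08} G.~Aubrun and I.~Nechita, \emph{Catalytic majorization and $\ell_p$ norms}, Commun. Math. Phys. \textbf{278} (2008), 133--144.

\bibitem{AN09} G.~Aubrun and I.~Nechita, \emph{Stochastic domination for iterated convolutions and catalytic majorization}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{45} (2009), 611--625.

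\bibitem{AN11} G.~Aubrun and I.~Nechita, \emph{The multiplicative property characterizes $\ell_p$ and $L_p$ norms}, Confluentes Math. \textbf{3} (2011), 637--647.

\bibitem{AS} R.~J.~Aumann and R.~Serrano, \emph{An economic index of riskiness}, J. Polit. Econ. \textbf{116} (2008), 810--836.

\bibitem{Brandao} F.~Brand\~ao, M.~Horodecki, N.~Ng, J.~Oppenheim and S.~Wehner, \emph{The second laws of quantum thermodynamics}, Proc. Natl. Acad. Sci. USA \textbf{112} (2015), 3275--3279.

\bibitem{CG} E.~Chitambar and G.~Gour, \emph{Quantum resource theories}, Rev. Mod. Phys. \textbf{91} (2019), 025001.

\bibitem{CFS} B.~Coecke, T.~Fritz and R.~W.~Spekkens, \emph{A mathematical theory of resources}, Inf. Comput. \textbf{250} (2016), 59--86.

\bibitem{CCGL} F.~D.~Cunden, J.~Czartowski, G.~Gramegna and M.~Ligab\`o, \emph{Limits of stochastic semigroups and block-triangular majorisation}, arXiv:2609.04057 (2026).

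\bibitem{Duan} R.~Duan, Y.~Feng, X.~Li and M.~Ying, \emph{Multiple-copy entanglement transformation and entanglement catalysis}, Phys. Rev. A \textbf{71} (2005), 042319.

\bibitem{DS} L.~E.~Dubins and L.~J.~Savage, \emph{How to Gamble If You Must}, McGraw--Hill, 1965.

\bibitem{vE} F.~vom Ende, \emph{Which bath Hamiltonians matter for thermal operations?}, J. Math. Phys. \textbf{63} (2022), 112202.

\bibitem{Gagliardo} E.~Gagliardo, \emph{On integral transformations with positive kernel}, Proc. Amer. Math. Soc. \textbf{16} (1965), 429--434.

\bibitem{HO} M.~Horodecki and J.~Oppenheim, \emph{Fundamental limitations for quantum and nanoscale thermodynamics}, Nat. Commun. \textbf{4} (2013), 2059.

\bibitem{Janzing} D.~Janzing, P.~Wocjan, R.~Zeier, R.~Geiss and Th.~Beth, \emph{Thermodynamic cost of reliability and low temperatures: tightening Landauer's principle and the second law}, Int. J. Theor. Phys. \textbf{39} (2000), 2717--2753.

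\bibitem{Lenard} A.~Lenard, \emph{Thermodynamical proof of the Gibbs formula for elementary quantum systems}, J. Stat. Phys. \textbf{19} (1978), 575--586.

\bibitem{MPST} X.~Mu, L.~Pomatto, P.~Strack and O.~Tamuz, \emph{Monotone additive statistics}, Econometrica \textbf{92} (2024), 995--1031.

\bibitem{Mueller} M.~P.~M\"uller, \emph{Correlating thermal machines and the second law at the nanoscale}, Phys. Rev. X \textbf{8} (2018), 041051.

\bibitem{NG} V.~Narasimhachar and G.~Gour, \emph{Low-temperature thermodynamics with quantum coherence}, Nat. Commun. \textbf{6} (2015), 7689.

\bibitem{PW} W.~Pusz and S.~L.~Woronowicz, \emph{Passive states and KMS states for general quantum systems}, Commun. Math. Phys. \textbf{58} (1978), 273--290.

\bibitem{Son} J.~Son, R.~Ganardi, S.~Minagawa, F.~Buscemi, S.~H.~Lie and N.~H.~Y.~Ng, \emph{Robust catalysis and resource broadcasting: the possible and the impossible}, arXiv:2412.06900 (2024).

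\end{thebibliography}

\end{document}
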